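# Recognizing Iterated Differences of Polyhedra from a Basis: a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Mayoraz [5] asserts that a hull algorithm, using only the halfspaces that describe a region $V\subset\mathbb R^d$ and their complements, decides whether $V$ is an iterated difference of pseudo-polyhedra. As printed, the assertion is false: we give a counterexample with four halfplanes. The failure is due to cells with empty interior in the description of $V$. A short induction shows that (i) the assertion is true whenever there is no such cell, (ii) for every description, it is true up to sets of measure zero if the algorithm ignores these cells, and (iii) for every description, its analogue for closed polyhedra is true exactly.

## 1 Introduction

A perceptron with linear threshold units and two hidden layers can compute any Boolean combination of halfspaces of $\mathbb R^d$. With one hidden layer this is no longer so for $d\ge2$ (see [1, 4]). Zwietering, Aarts and Wessels [9] and Shonkwiler [8] showed that one hidden layer is enough for the iterated differences of polyhedra, and [9] gives an algorithm for finding such an expression by repeated convex hulls.

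Convex hulls create halfspaces that were not in the input. To avoid this, Mayoraz [5] works with a *basis* of the region $V$. This is a finite nonempty set $\mathcal H$ of closed halfspaces such that $V$ is a union of intersections of members of
$$\widetilde{\mathcal H}=\mathcal H\cup\{\mathbb R^d\setminus H\mid H\in\mathcal H\}.$$
Theorem 4 of [5] makes the following claim for every region and every basis. The terms are recalled in Sections 2 and 3.

> **(M)** $\mathrm{Algo}(\mathrm{hull}_{\widetilde{\mathcal H}})$ accepts $V$ if and only if $V$ is an iterated difference of pseudo-polyhedra.

The proof, to which M. Ramana contributed, is omitted from [5] because of its length, and the reader is sent to [6]. We know of no other proof. We have not seen the text of [6], so our remarks concern the statement printed in [5].

Statement (M) cannot be proved in this generality, because it is false (Proposition 4). To describe what is true, call a *cell* a class of points that belong to the same members of $\mathcal H$. Cells are convex, and $V$ is a union of cells. A cell is *thin* if its interior is empty. The union $T$ of the thin cells has volume zero. We prove the following.

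- If $T=\emptyset$, then (M) holds as stated. For an arbitrary basis, the algorithm that ignores $T$ decides whether $V$ is equal almost everywhere to an iterated difference of pseudo-polyhedra (Theorem 5).
- For an arbitrary basis, $\mathrm{Algo}(\mathrm{hull}_{\mathcal H})$ decides whether $V$ is exactly an iterated difference of closed polyhedra (Theorem 7).

The condition $T=\emptyset$ holds, for instance, in general position, meaning that the bounding hyperplanes through any point $x$ have linearly independent normals. Indeed, some vector $u$ then points strictly into all the corresponding members of $\mathcal H$, and $x+\varepsilon u$ is interior to the cell of $x$ for small $\varepsilon>0$. In our counterexample, $T$ is a single point.

The proof rests on one observation (Lemma 6). If the algorithm is stuck on a convex set, the obstruction survives when any halfspace cuts off a piece lying inside $V$ or outside $V$. Otherwise the cutting hyperplane would carry part of the boundary of $V$, so it would come from the basis and the algorithm could have made that cut itself. No convex hulls, face structure or induction on the dimension are needed, and no result of [5] or [6] is used.

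## 2 Iterated differences of polyhedra

**Definition 2.1** A *pseudo-polyhedron* is a finite intersection of halfspaces, each open or closed. It is a *polyhedron* if they can all be taken closed. The empty intersection is $\mathbb R^d$. We write $\widetilde{\mathcal D}$ for the class of *iterated differences*
$$W=Q_1\setminus(Q_2\setminus(\dots Q_k)\dots)\tag{1}$$
of pseudo-polyhedra, and $\mathcal D$ for the class obtained with polyhedra.

We shall read (1) as a decision list in the sense of Rivest [7].

**Lemma 1** Let $G_1,\dots,G_m$ list the halfspaces defining $Q_1$, then those defining $Q_2$, and so on. Put $C_0=\mathbb R^d$ and $C_i=C_{i-1}\cap G_i$. Then each of the sets
$$C_0\setminus G_1,\quad\dots,\quad C_{m-1}\setminus G_m,\quad C_m\tag{2}$$
is contained in $W$ or disjoint from $W$.

*Proof:* Let $j(x)$ be the least $j$ with $x\notin Q_j$, or $k+1$ if there is none. Then $x\in W$ if and only if $j(x)$ is even, and $j$ is constant on each set in (2). △

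The link with perceptrons is the standard conversion of a decision list into a threshold function.

**Proposition 2** The region $W$ is computed by a two-layered perceptron whose hidden units compute $G_1,\dots,G_m$. Any of these halfspaces may be replaced by its complement.

*Proof:* Let $s_i=1$ if the $i$-th set in (2) is contained in $W$, and $s_i=-1$ otherwise. The sum
$$\sum_{i=1}^m s_i2^{-i}\bigl(1-\mathbf 1_{G_i}(x)\bigr)+s_{m+1}2^{-m-1}$$
has the sign of its first nonzero term, so it is positive exactly on $W$. It is affine in the indicators of the $G_i$, and hence in those of their complements. △

The algorithm of [9], in the form given in [5], depends on an operator "op" acting on subsets of $\mathbb R^d$.

> **Algo(op).** Start from $V_0=V$. For $l=1,2,\dots$, compute
> $$P_l=\mathrm{op}(V_{l-1}),\qquad V_l=P_l\setminus V_{l-1}.$$
> *Accept* as soon as $V_l=\emptyset$, with output $P_1\setminus(P_2\setminus(\dots P_l)\dots)$. If $V_0=\emptyset$, accept at once with output $\emptyset$.
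>
> *Reject* as soon as $l\ge2$, $P_l=P_{l-1}$ and $V_l\ne\emptyset$.

From now on, the points of $V$ are called *black* and all other points *white*.

## 3 The hull operator

**Definition 3.1** ([5]) For a family $\mathcal E$ of halfspaces, $\mathrm{hull}_{\mathcal E}(X)$ is the intersection of the members of $\mathcal E$ that contain $X$.

The next lemma involves no geometry. It is the usual analysis of alternating closures (compare [2, Section 5] and [3]), with a set $N$ of ignored points.

**Lemma 3** Let $\mathcal E$ be finite, let $N\subset\mathbb R^d$, and let $\mathrm{op}(X)=\mathrm{hull}_{\mathcal E}(X\setminus N)$. Then Algo(op) stops.

(a) If it accepts, its output coincides with $V$ outside $N$.

(b) If it rejects at step $l$, then $P=P_l$ is nonempty, and for every $E\in\mathcal E$ the set $P\setminus E$ is either empty or has points of both colours outside $N$. If $N=\emptyset$, then $P$ itself has points of both colours.

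*Proof:* Put $P_0=\mathbb R^d$. Each $P_j$ is an intersection of members of $\mathcal E$ and contains $V_j$, so $P_{j+1}\subset P_j$. As $\mathcal E$ is finite, the algorithm stops.

Outside $N$ we have $V_{j-1}\subset P_j$, hence $V_{j-1}=P_j\setminus V_j$. This gives (a).

By induction, $V_j\setminus N$ is the black part of $P_j\setminus N$ for even $j$, and its white part for odd $j$. At a rejection, $P\supset V_l\ne\emptyset$, and $P$ is the hull both of $V_{l-1}\setminus N$ and of $V_{l-2}\setminus N$. One of these two sets is black and the other is white. A member of $\mathcal E$ that does not contain $P$ must therefore omit a point of each. If $N=\emptyset$, both sets are nonempty, since the algorithm did not accept earlier. This gives (b). △

Taking $N=\emptyset$ proves the "only if" half of (M) for every basis. The other half can fail, even under the default conventions of [5]. These are that the components of $V$ have full dimension and that the basis consists of *essential* halfspaces, those which belong to every basis of $V$.

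**Proposition 4** There is a region $V\in\widetilde{\mathcal D}$ in $\mathbb R^2$, with two-dimensional components and a basis $\mathcal H$ of four essential halfplanes, that $\mathrm{Algo}(\mathrm{hull}_{\widetilde{\mathcal H}})$ rejects.

*Proof:* Let $\mathcal H$ consist of
$$H_1=\{x\ge0\},\quad H_2=\{y\ge0\},\quad H_3=\{x\ge2y\},\quad H_4=\{y\ge2x\}.$$
Let $V$ be the set of points of the quadrant $A=H_1\cap H_2$ that lie in exactly one of $H_3$ and $H_4$. It consists of two closed sectors without their common apex:
$$V=\bigl((H_2\cap H_3)\setminus H_4\bigr)\cup\bigl((H_1\cap H_4)\setminus H_3\bigr).$$
Since $A\cap H_3\cap H_4=\{(0,0)\}$, we have
$$V=\{x\ge0,\ y\ge0,\ x+y>0\}\setminus\{x<2y,\ y<2x\}\in\widetilde{\mathcal D}.$$

Now consider four points of $A$:

| point | in $H_3$ | in $H_4$ | colour |
|---|---|---|---|
| $(1,0)$ | yes | no | black |
| $(0,1)$ | no | yes | black |
| $(0,0)$ | yes | yes | white |
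| $(1,1)$ | no | no | white |

They show that $H_1$ and $H_2$ are the only members of $\widetilde{\mathcal H}$ containing $V$, and also the only ones containing $A\setminus V$. Hence $P_1=P_2=A$ and $V_2=V\neq\emptyset$, so the algorithm rejects.

Finally, each line $\partial H_i$ carries an open black ray with white points immediately next to it outside $H_i$. Given any basis of $V$, choose a point of this ray that lies on no bounding line of that basis other than $\partial H_i$. Some member of the basis must distinguish it from the nearby white points. That member is a closed halfplane bounded by $\partial H_i$, so it is $H_i$. Thus $H_i$ is essential. △

The only thin cell in this example is the origin. The table is that of the exclusive or, so no two-layered perceptron with hidden units in $\mathcal H$ computes $V$ exactly. By Proposition 2, no iterated difference built from $\widetilde{\mathcal H}$ equals $V$ either. Thus Corollary 5 of [5], and the inclusion $\widetilde{\mathcal D}\subset\overline{\mathcal{LP}}_2$ in its Corollary 6, also need a restriction.

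## 4 Main result

Let $V\subset\mathbb R^d$ be any region with a basis $\mathcal H$, and recall that $T$ is the union of the thin cells.

**Theorem 5**

(a) Let $\mathrm{op}(X)=\mathrm{hull}_{\widetilde{\mathcal H}}(X\setminus T)$. Then Algo(op) accepts $V$ if and only if $V$ coincides almost everywhere with a member of $\widetilde{\mathcal D}$. In that case its output coincides with $V$ outside $T$.

(b) If $\mathcal H$ has no thin cell, then $\mathrm{Algo}(\mathrm{hull}_{\widetilde{\mathcal H}})$ accepts $V$ if and only if $V\in\widetilde{\mathcal D}$.

Call a set *null* if it has volume zero, and *mixed* if neither its black part nor its white part is null. Call a convex set $R$ *blocked* if it is not null and $R\cap H$ is null or mixed for every $H\in\widetilde{\mathcal H}$. Up to null sets, this is the situation in which the greedy construction of a decision list [7] cannot continue. A blocked set is mixed, since $R\cap H$ and $R\setminus H$ cannot both be null.

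The following lemma uses the fact, familiar from the study of essential hyperplanes (see [1]), that the colour can change only on the bounding hyperplanes of the basis.

**Lemma 6** Let $R$ be blocked, and let $G$ be any halfspace such that $R\setminus G$ is not mixed. Then $R\cap G$ is blocked.

*Proof:* Since $R$ is mixed and $R\setminus G$ is not, $R\cap G$ is not null. Suppose that, for some $H\in\widetilde{\mathcal H}$ and $S=R\cap H$, the set $S\cap G$ is neither null nor mixed. Say it is black almost everywhere. As $R$ is blocked, $S$ is mixed, so the white part of $S\setminus G$ is not null. Being a subset of $R\setminus G$, the set $S\setminus G$ is then white almost everywhere.

The convex set $S$ thus has interior points on both sides of the hyperplane $\partial G$. So $\partial G\cap S^{\mathrm{int}}$ is a nonempty relatively open subset of $\partial G$. Both colours occur arbitrarily near each of its points, so it is covered by the finitely many bounding hyperplanes of the basis. One of these must therefore be $\partial G$.

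Hence some $K\in\widetilde{\mathcal H}$ coincides almost everywhere with $\mathbb R^d\setminus G$. Then $R\cap K$, like $R\setminus G$, is neither null nor mixed. This is impossible, since $R$ is blocked. △

*Proof of Theorem 5:* Apply Lemma 3 with $\mathcal E=\widetilde{\mathcal H}$ and $N=T$. If the algorithm accepts, its output lies in $\widetilde{\mathcal D}$ and coincides with $V$ outside the null set $T$.

Conversely, let $V$ coincide almost everywhere with $W\in\widetilde{\mathcal D}$, and suppose that the algorithm rejects with last hull $P\ne\emptyset$. The family $\widetilde{\mathcal H}$ is closed under complement, so every nonempty $P\cap H$ with $H\in\widetilde{\mathcal H}$ has points of both colours outside $T$. It contains the cells of these points, so it is mixed. Thus $P$ is blocked.

Take the halfspaces $G_i$ and the sets $C_i$ that Lemma 1 provides for $W$. None of the sets (2) is mixed. By Lemma 6, the sets $P\cap C_1,\dots,P\cap C_m$ are blocked in turn. But $P\cap C_m$ is not mixed, a contradiction. This proves (a).

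If $T=\emptyset$, then $\mathrm{op}=\mathrm{hull}_{\widetilde{\mathcal H}}$, and the output of an accepting run equals $V$. So (b) follows. △

For closed polyhedra, the same induction works without neglecting any point and without any condition on the basis.

**Theorem 7** For every basis $\mathcal H$ of $V$, $\mathrm{Algo}(\mathrm{hull}_{\mathcal H})$ accepts $V$ if and only if $V\in\mathcal D$. Moreover, $\mathrm{Algo}(\mathrm{hull}_{\widetilde{\mathcal H}})$ accepts $V$ whenever $V\in\mathcal D$.

*Proof:* If $\mathrm{Algo}(\mathrm{hull}_{\mathcal H})$ accepts, then $V\in\mathcal D$ by Lemma 3(a).

For the other assertions, let $\mathcal U$ consist of $\mathbb R^d$ and the open halfspaces $\mathbb R^d\setminus H$ with $H\in\mathcal H$. Call a nonempty convex set $R$ *stuck* if, for every $U\in\mathcal U$, the set $R\cap U$ is empty or has points of both colours. By Lemma 3(b), a rejection by either algorithm produces a stuck set $P$. It suffices to prove the following analogue of Lemma 6.

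> If $R$ is stuck, $G$ is a closed halfspace and $R\setminus G$ has at most one colour, then $R\cap G$ is stuck.

Indeed, for $V\in\mathcal D$ the halfspaces of Lemma 1 can be taken closed. Then $P\cap C_m$ would be stuck, although it has at most one colour.

The set $R\cap G$ is nonempty, because $R$ has both colours. Suppose that $R\cap G\cap U$ is nonempty and, say, entirely black for some $U\in\mathcal U$. Then $R\cap U$ contains a white point $y\notin G$, and so all of $R\setminus G$ is white.

Put $F=R\cap\partial G$. The segment from $y$ to a point of $R\cap G\cap U$ meets $F\cap U$. As $F$ is convex and $U$ is open, $F\cap U$ has nonempty interior in the affine hull of $F$. We can therefore choose $x\in F\cap U$ outside all those bounding hyperplanes of the basis that do not contain $F$.

The point $x$ is black, while the segment $(x,y]\subset R\setminus G$ is white. So some $K\in\mathcal H$ distinguishes $x$ from points of this segment arbitrarily close to $x$. Since $K$ is a closed halfspace, $x\in\partial K$ and $y\notin K$. By the choice of $x$, we have $F\subset\partial K$.

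For any $z\in R\cap G$, the segment from $y$ to $z$ starts outside $K$ and meets $F\subset\partial K$, so $z\in K$. Hence $R\setminus K$ is contained in $R\setminus G$, and it contains $y$. It is thus nonempty and entirely white, which is impossible since $R$ is stuck. △

The consequences drawn in [5] can now be recovered in the following form.

**Corollary 8** Let $\mathcal H$ be a basis of $V$. Suppose that $V\in\mathcal D$, or that $V\in\widetilde{\mathcal D}$ and $\mathcal H$ has no thin cell. Then $V$ is an iterated difference of intersections of members of $\widetilde{\mathcal H}$, and $V$ is computed exactly by a two-layered perceptron whose hidden units compute members of $\mathcal H$. For $V\in\widetilde{\mathcal D}$ and an arbitrary basis, both conclusions hold outside $T$.

*Proof:* Take the output of the algorithm in Theorem 5 or Theorem 7 and apply Proposition 2. △
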